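\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\DeclareMathOperator{\osc}{osc}

\title{Posterior bounds of optimal order at every divergence time\\ under dependent-site evolutionary models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a sequence $\y$ of length $n$ descends from a sequence $\x$ under a substitution model with dependent sites. Mathews and Schmidler bounded the posterior divergence time $T$ by a multiple of $\hat p\log n$, where $\hat p$ is the fraction of differing sites, provided $\hat p=O(1/\log n)$. We prove a two-sided bound of optimal order at every fixed divergence time. Assume that each site interacts with boundedly many others, and that the data are generated at time $s$ and then changed arbitrarily at up to $r$ sites. With probability at least $1-e^{-r}$, the posterior concentrates on $|\sqrt T-\sqrt s|=O(\sqrt{r/n})$. No reversibility, stationarity or mixing condition is needed. The case $s=0$ is the bound $T=O(\hat p)$ conjectured by Mathews and Schmidler. We also prove that case for unrestricted contexts, with the optimal constant as $\hat p\to0$. For contexts of finite range, we obtain the rate $n^{-1/2}$ for two sequences with an unobserved common ancestor. The main tool is a Lipschitz statistic, built by analytic continuation in time, that approximately recovers the $p$-distance at an earlier time.
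\end{abstract}

\section{Introduction}

The time $T$ separating two aligned sequences of length $n$ is the basic parameter of a dated phylogeny. Its simplest proxy is the $p$-distance $\hat p=\dH(\x,\y)/n$, where $\dH$ is the Hamming distance. Under the Jukes--Cantor (JC69) model \cite{JC}, an explicit function of $\hat p$ estimates $T$ at rate $n^{-1/2}$. More realistic models let the rate at a site depend on neighboring bases \cite{JP,HG} or on contacts in a folded protein \cite{RJKGT}. The likelihood then no longer factors over sites and is costly to approximate \cite{MSis,MSsmc}. One would therefore like to know in advance where the posterior distribution of $T$ lies, and how wide it is.

Mihaescu and Steel \cite{MiSt} proved a posterior upper bound of order $\log n$ for the symmetric two-state model. The closest work to ours is that of Mathews and Schmidler \cite{MS}, who allow dependent sites. For a prior $\eta_0$, they showed that the posterior $\eta$ satisfies
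\begin{equation}\label{eq:MS}
\eta\big(T>c_3\hat p\log n\mid\x,\y\big)\le\frac{e^{-c_2r\log n}}{\eta_0([a\hat p,b\hat p])}
\qquad\text{when } c_0\le r=\dH(\x,\y)\le\frac{c_1n}{\log n}.
\end{equation}
They removed the logarithm for constant rates and conjectured that it can be removed in general. Even without the logarithm, such a bound concerns only short times, and it locates $T$ only up to a constant factor. At a fixed positive time, Falconnet \cite{Fal} constructed asymptotically normal estimators for the JC69 model with CpG influence and a stationary ancestor. His extension to the solvable class of \cite{BGP} is conditional on a conjecture that expected agreement frequencies are monotone in time.

This paper bounds the posterior from both sides, at the optimal rate and at every fixed time, for all models with positive rates and interactions of bounded degree. The ancestor is arbitrary, and no monotonicity is required. The bound tolerates arbitrary edits to the data, and for this reason it contains the conjectured form of \eqref{eq:MS} as the case of time zero. A separate argument proves the conjecture for all contexts and identifies the best constant.

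Section~\ref{sec:not} defines the models and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} reduces the main theorem to a likelihood ratio bound. Section~\ref{sec:details} proves that bound and the remaining theorems.

\section{Notation}\label{sec:not}

The alphabet $\mathscr A$ has $q+1\ge2$ letters. For $\z\in\mathscr A^n$, let $\z^{i,\alpha}$ be $\z$ with its $i$th letter replaced by $\alpha$. As in \cite{MS}, substitutions occur one at a time, all of them are allowed, and their rates are known. The generator is
\[
\Q=\sum_{i=1}^n\Q_i,\qquad
\Q_if(\z)=\sum_{\alpha\ne z_i}\gamma_i(\alpha;\z)\big[f(\z^{i,\alpha})-f(\z)\big],
\qquad 0<\gmin\le\gamma_i(\alpha;\z)\le\gmax .
\]
Codon models allowing all single-nucleotide changes are included by taking nucleotides as sites. Put $\lambda=q\gmax$ and $\gamma_*=\gmax/\gmin$.

The \emph{context} $\mathcal C_i$ is the set of sites other than $i$ on which the rates at $i$ depend. For $k\ge1$, we call $\Q$ \emph{$k$-local} if every context has at most $k$ sites and every site lies in at most $k$ contexts. Contexts need not be contiguous, and rates may vary from site to site.

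Write $P_t=e^{t\Q}$. For a fixed ancestor $\x$, the likelihood is $p_t(\y)=p_t(\y\mid\x)=(P_t)_{\x,\y}$. A prior probability density $\eta_0$ gives the posterior density $\eta(t\mid\x,\y)\propto p_t(\y)\eta_0(t)$. The same symbols denote the corresponding measures.

We use two standard formulas for the likelihood. Uniformization, with the stochastic matrix $\R=\mathbf I+\Q/(n\lambda)$, gives
\begin{equation}\label{eq:unif}
p_t(\y)=e^{-n\lambda t}\sum_{m\ge0}\frac{(n\lambda t)^m}{m!}\R^m_{\x,\y}.
\end{equation}
For the second, rescale $[0,t]$ to $[0,1]$. A history $\omega_i$ of site $i$ starts at $x_i$ and is specified by its $N_i$ jump times and new letters. Let $d\omega_i$ be Lebesgue measure on the ordered times multiplied by counting measure on the letters. The histories with $l$ jumps have total measure $q^l/l!$. Given all the histories, let $\Pi_i\in[\gmin^{N_i},\gmax^{N_i}]$ be the product of the rates of the jumps at $i$, and let $\Gamma_i\in[q\gmin,\lambda]$ be the time average of the exit rate at $i$. Then
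\begin{equation}\label{eq:path}
p_t(\y)=\int_{\omega(1)=\y}\ \prod_{i=1}^n t^{N_i}e^{-t\Gamma_i}\Pi_i\ d\omega_1\cdots d\omega_n .
\end{equation}

Set $d(\z)=\dH(\x,\z)$ and $\bar t=\min(t,1)$. For $f:\mathscr A^n\to\mathbb C$, define the Lipschitz seminorm
\[
\|f\|=\max\{|f(\z)-f(\z')|:\dH(\z,\z')=1\}.
\]
For real $f$, let $\osc f=\max f-\min f$.

Fix $0<a<b$ and a time horizon $\tau\ge1$. The letters $c,C$ denote positive constants that depend only on $\gmin,\gmax,q,a,b$, and on $k$ when locality is assumed. They may change from line to line. The constants $K,K_1,K_2,\ldots$ may also depend on $\tau$, and they always lie in $[1,\exp(e^{C\tau})]$. Sums and products of such constants have the same form.

\section{Main Result}\label{sec:main}

As in \eqref{eq:MS}, the prior enters through its mass on one short interval. For a true time $s$ and a number $r\ge1$, this interval is
\[
J_s=\Big[\big(\sqrt s+\sqrt{ar/n}\big)^2,\ \big(\sqrt s+\sqrt{br/n}\big)^2\Big].
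\]
In particular, $J_0=[ar/n,br/n]$.

\begin{theorem}\label{thm:main}
Let $\Q$ be $k$-local. There is a constant $K\le\exp(e^{C\tau})$ such that the following holds for all $n$, all $\x\in\mathscr A^n$, all $s\in[0,\tau]$, all $1\le r\le n/K$ and every prior with $\eta_0(J_s)>0$. Let $\Y$ have law $p_s$. With probability at least $1-e^{-r}$, every $\y$ with $\dH(\y,\Y)\le r$ has the following properties.
\begin{enumerate}
\item[(i)] For all $\epsilon$ with $\sqrt{Kr/n}\le\epsilon\le1$,
\begin{equation}\label{eq:main}
\eta\Big(|\sqrt T-\sqrt s|\ge\epsilon\ \Big|\ \x,\y\Big)\le\frac{1}{\eta_0(J_s)}\,e^{-n\epsilon^2/K}.
\end{equation}
\item[(ii)] If $1/M\le\eta_0(t)\le M$ on $[0,4\tau]$, then \eqref{eq:main} holds with $M^2$ in place of $1/\eta_0(J_s)$.
\item[(iii)] Every maximizer $\hat T$ of $p_t(\y)$ over $t\in[0,4\tau e^{n/K}]$ satisfies $|\hat T^{1/2}-s^{1/2}|<\sqrt{Kr/n}$.
\end{enumerate}
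\end{theorem}

Thus all but $e^{-r}/\eta_0(J_s)$ of the posterior mass lies in
\[
|T-s|\le2\sqrt{Ksr/n}+Kr/n .
\]
The prior may have unbounded support, since only the true time is restricted to $[0,\tau]$. For fixed $s>0$ and unedited data, part (ii) gives contraction at rate $n^{-1/2}$ with no logarithmic loss.

When $s=0$ we have $\Y=\x$, so the conclusion is deterministic. Taking $r=\dH(\x,\y)$ gives
\[
\eta(T\ge K\hat p\mid\x,\y)\le e^{-r}/\eta_0([a\hat p,b\hat p])\qquad\text{whenever }1\le r\le n/K .
\]
This is the conjecture of \cite{MS} for $k$-local models.

\begin{remark}
The order $\sqrt{r/n}$ is optimal for every model, even without edits. Let $\delta=|\sqrt t-\sqrt s|$. By \eqref{eq:unif} and Cauchy--Schwarz, $\sum_\y\sqrt{p_s(\y)p_t(\y)}\ge e^{-n\lambda\delta^2/2}$. Hence $\sum_\y\min(p_s(\y),p_t(\y))\ge\frac12e^{-n\lambda\delta^2}$. Suppose an estimator of $\sqrt T$ has error less than $\delta/2$ with probability at least $1-e^{-r}$ under both $p_s$ and $p_t$. Then $2e^{-r}\ge\frac12e^{-n\lambda\delta^2}$, so $\delta^2\ge(r-\log4)/(n\lambda)$.
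\end{remark}

\begin{remark}
For $s>0$, some data must be excluded: under JC69 the likelihood increases for all $t$ if $\hat p\ge3/4$. It is also not enough to bound the size of each context. Take two letters and $\gamma_*>1$. Let site 1 flip at rate $\gmin$, and let every other site flip at rate $\gmin$ or $\gmax$ according to the letter at site 1. Given the history of site 1, the law of the other sites depends only on their common integrated rate. Given exactly one flip at site 1, this integral is uniform on $(\gmin t,\gmax t)$. So for $s<t<\gamma_*s$, the overlap of $p_s$ and $p_t$ is bounded below uniformly in $n$, and no consistent estimator exists.
\end{remark}

\begin{remark}
If $\tau=c\log\log n$ with $c$ small, then $K=n^{o(1)}$. With an exponential prior and $r=3\log n$, Theorem~\ref{thm:main} then gives the rate $n^{-1/2+o(1)}$ uniformly over $s\le\tau$. We do not know whether the doubly exponential dependence on $\tau$ is necessary.
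\end{remark}

In the setting of \eqref{eq:MS}, locality can be dropped and the best constants can be found.

\begin{theorem}\label{thm:short}
Let $\Q$ have arbitrary contexts. Let $r=\dH(\x,\y)\ge1$ and $\hat p=r/n$.
\begin{enumerate}
\item[(i)] There are $c_1,c_2>0$, depending only on $\gmin,\gmax,q,a,b$, such that
\[
\eta(T\ge t\mid\x,\y)\le\frac{e^{-c_2nt}}{\eta_0([a\hat p,b\hat p])}\qquad\text{whenever }c_1\hat p\le t\le1 .
\]
\item[(ii)] Put $t_-=\hat p/(q\gmax)$ and $t_+=\hat p/(q\gmin)$. There is $c_3>0$, depending only on $\gmin,\gmax,q$, such that for $0<\epsilon<1/2$ and $\hat p\le e^{-c_3/\epsilon}$,
\[
\eta\Big(T\notin\big[(1-2\epsilon)t_-,\,(1+3\epsilon)t_+\big]\ \Big|\ \x,\y\Big)
\le\Big(\frac1{\eta_0(J_-)}+\frac2{\eta_0(J_+)}\Big)e^{-\epsilon^2r/2},
\]
where $J_-=[(1-\epsilon)t_-,t_-]$ and $J_+=[(1+\epsilon)t_+,(1+2\epsilon)t_+]$.
\end{enumerate}
\end{theorem}

In part (i), the choice $t=c_1\hat p\log n$ recovers \eqref{eq:MS}, and $t=c_1\hat p$ proves the conjecture in full. Neither endpoint in part (ii) can be improved. Indeed, for constant rates $\gamma\in\{\gmin,\gmax\}$, part (ii) itself places the posterior at $\hat p/(q\gamma)$.

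The last result concerns two present-day sequences. Their ancestor is unobserved and has an arbitrary law $\pi$, so the likelihood is
\begin{equation}\label{eq:pair}
p_t(\y,\y')=\sum_\x\pi(\x)\,p_t(\y\mid\x)\,p_t(\y'\mid\x).
\end{equation}
Without reversibility and stationarity, this does not reduce to a single branch.

\begin{theorem}\label{thm:pair}
Suppose that $\mathcal C_i\subset[i-k,i+k]$ for every $i$. There is a constant $K\le\exp(e^{C\tau})$, independent of $\pi$, with the following property. Let $s,r,\eta_0$ be as in Theorem~\ref{thm:main}, and let $(\Y,\Y')$ have law \eqref{eq:pair} at time $s$. With probability at least $1-e^{-r}$, conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for the likelihood $t\mapsto p_t(\Y,\Y')$ and its posterior.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

Fix $s\in[0,\tau]$ and put
\[
\rho(t)=\min\big(|\sqrt t-\sqrt s|,\,1\big).
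\]
For $t\ge4\tau$ we have $\rho(t)=1$ and $t\ge s+1$. The theorem follows from a Gaussian-shaped bound on the likelihood ratio.

\begin{theorem}\label{thm:ratio}
Let $\Q$ be $k$-local. There is a constant $K_1$ such that the following holds for all $\x$, all $s\in[0,\tau]$, all $1\le r\le n$ and every prior. If $\Y$ has law $p_s$, then with probability at least $1-e^{-r}$, for all $\y$ with $\dH(\y,\Y)\le r$ and all $t'\in J_s$,
\begin{align}
\frac{p_t(\y)}{p_{t'}(\y)}&\le\exp\Big(K_1r-\frac{n\rho(t)^2}{K_1}\Big)\qquad\text{for }0\le t\le4\tau e^{n/K_1},\label{eq:A}\\
\int_{4\tau}^\infty\frac{p_t(\y)}{p_{t'}(\y)}\,\eta_0(t)\,dt&\le\exp\Big(K_1r-\frac n{K_1}\Big).\label{eq:B}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K\ge\max(8K_1^2,b)$, so that $J_s\subset[0,4\tau]$, and work on the event of Theorem~\ref{thm:ratio}. If $\rho(t)\ge\sqrt{Kr/n}$, then $K_1r\le n\rho(t)^2/(2K_1)$. For such $t$ the right side of \eqref{eq:A} is at most $e^{-n\rho(t)^2/(2K_1)}<1$, which proves (iii). Likewise, the right side of \eqref{eq:B} is at most $e^{-n/(2K_1)}$.

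The normalizing constant of the posterior is at least $\eta_0(J_s)\min_{t'\in J_s}p_{t'}(\y)$. Therefore
\[
\eta(\rho(T)\ge\epsilon\mid\x,\y)\le\frac{e^{-n\epsilon^2/(4K_1)}}{\eta_0(J_s)}
\bigg[\int_0^{4\tau}e^{-n\rho(t)^2/(4K_1)}\eta_0(t)\,dt+e^{-n/(4K_1)}\bigg].
\]
The bracket is at most 2. Under the hypothesis of (ii), put $L=\sqrt{s/n}+1/n$. Then $\eta_0(J_s)\ge cL/M$. Substituting $t=(\sqrt s+v)^2$ on the set where $\rho(t)<1$ bounds the bracket by
\[
M\int_{\mathbb R}2(\sqrt s+|v|)e^{-nv^2/(4K_1)}\,dv+2e^{-n/(4K_1)}\le16K_1ML .
\]
In both (i) and (ii), the posterior probability is thus at most the claimed prefactor times $CK_1e^{-n\epsilon^2/(4K_1)}$. Since $n\epsilon^2\ge K$, taking $K$ to be a large enough multiple of $K_1^2$ ensures $CK_1\le e^{n\epsilon^2/(8K_1)}$. Both claims follow.
\end{proof}

\section{Supporting Details}\label{sec:details}

The main task is to separate $p_s$ from $p_t$ for every $t>s$, however large $t$ is. For $s=0$ the distance $d$ does this, because the sequence leaves $\x$ quickly and is unlikely to be near $\x$ at any given later time. For $s>0$ we construct a Lipschitz function $F$ with
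\[
P_sF(\x)=0\qquad\text{and}\qquad P_sF\ge d/2 .
\]
The mean of $F$ is then zero at time $s$. At time $t>s$ it is at least half the mean of $d$ at time $t-s$. This reduces the comparison of $s$ with $t$ to that of $0$ with $t-s$.

Passing from such a separation to posterior bounds follows the classical Hellinger approach \cite{IH,GGV}. From Section~\ref{sec:conc} through Section~\ref{sec:ratio}, $\Q$ is $k$-local.

\subsection{Comparison with Independent Two-State Chains}

The first lemma is a continuous-time version of the birth--death comparison in \cite{MS}. We use the convention $0^0=1$.

\begin{lemma}\label{lem:comp}
Let $D$ be a function with values in $\{0,\ldots,n\}$ on the states of a finite Markov chain with generator $\Q$, and let $\mu,\nu>0$. Suppose that $D$ changes by at most one at each jump, increases at total rate at least $\mu(n-D)$, and decreases at total rate at most $\nu D$. Put $\phi(t)=(1-e^{-(\mu+\nu)t})/(\mu+\nu)$. Then for $w\in[0,1]$,
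\[
P_t(w^D)\le A_t^{\,n-D}B_t^{\,D},\qquad A_t=1-(1-w)\mu\phi(t),\quad B_t=w+(1-w)\nu\phi(t).
\]
\end{lemma}

\begin{proof}
We have $A_t\ge B_t\ge0$, $A_t'=\mu(B_t-A_t)$ and $B_t'=\nu(A_t-B_t)$. So $g_t(j)=A_t^{n-j}B_t^j$ is nonincreasing in $j$ and satisfies
\[
\partial_tg_t(j)=\mu(n-j)\,[g_t(j+1)-g_t(j)]+\nu j\,[g_t(j-1)-g_t(j)].
\]
The first bracket is nonpositive and the second is nonnegative. The rate assumptions therefore give $\Q(g_t\circ D)\le(\partial_tg_t)\circ D$. Hence $v\mapsto P_{t-v}(g_v\circ D)$ is nondecreasing. Compare $v=0$ with $v=t$.
\end{proof}

The lemma applies to the Hamming distance from any fixed sequence, with $\mu=q\gmin$ and $\nu=\gmax$. In that case $c\bar t\le\phi(t)\le C\bar t$. Taking $D=d$ and $w=e^{-\theta/2}$ gives a constant $c_*>0$ such that
\begin{equation}\label{eq:escape}
P_t(e^{-\theta d/2})(\x)\le e^{-c_*\theta n\bar t}\qquad(t\ge0,\ 0\le\theta\le1).
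\end{equation}

\subsection{Concentration of Lipschitz Statistics}\label{sec:conc}

Estimates of the following kind are standard for spin systems \cite{Lig,CCR}.

\begin{lemma}\label{lem:conc}
For every $f$ and $t\ge0$, we have $\|P_tf\|\le e^{k\lambda t}\|f\|$. If $f$ is real, $\ell\ge e^{k\lambda t}\|f\|$ and $|\theta|\ell\le1$, then
\[
P_t(e^{\theta f})\le\exp\big(\theta P_tf+n\lambda t\theta^2\ell^2\big).
\]
\end{lemma}

\begin{proof}
Couple two copies of the chain started at Hamming distance one. At a site where they agree, let them make each substitution together at the smaller of their two rates. All remaining jumps are made separately. A new disagreement can arise only at a site whose context contains a disagreement, and it arises there at rate at most $\lambda$. Each site lies in at most $k$ contexts. By Gronwall's inequality, the expected distance at time $t$ is at most $e^{k\lambda t}$. This gives the first claim.

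For the second, let $g_v=\theta P_{t-v}f$ and $\psi(v)=P_v(e^{g_v})$. Then $\psi'(v)=P_v(\Q e^{g_v}-e^{g_v}\Q g_v)$. A jump changes $g_v$ by at most $|\theta|\ell\le1$, and the total jump rate is at most $n\lambda$. Since $e^w-1-w\le w^2$ for $|w|\le1$, we get $\psi'\le n\lambda\theta^2\ell^2\psi$. Integrate over $[0,t]$.
\end{proof}

\subsection{Recovering the $p$-Distance at an Earlier Time}

The natural choice for $F$ is $e^{-s\Q}d$. The next lemma bounds its Lipschitz seminorm for small $s$. It is an analytic vector estimate of a type going back to Robinson \cite{Rob}. Chazottes, Collet and Redig \cite{CCR} used such estimates to show that distinct initial laws of a spin-flip system remain distinct.

\begin{lemma}\label{lem:powers}
For all $j\ge0$, $\|\Q^jd\|\le\big(2\lambda(k+1)^2\big)^j\,j!$.
\end{lemma}

\begin{proof}
Write $d=\sum_id_i$, where $d_i(\z)=\mathbf 1\{z_i\ne x_i\}$. Suppose $f$ depends only on the sites in $S$. Then $\Q_if=0$ for $i\notin S$. For $i\in S$, the function $\Q_if$ depends only on $S\cup\mathcal C_i$, and $\osc(\Q_if)\le2\lambda\osc f$. It follows that $\Q^jd_i$ is a sum of at most
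\[
\prod_{l=0}^{j-1}(1+lk)\le(k+1)^jj!
\]
nonzero terms $\Q_{i_j}\cdots\Q_{i_1}d_i$, each of oscillation at most $(2\lambda)^j$. These terms depend only on sites reachable from $i$ in $j$ steps, where a step from a site stays put or moves into its context. A given site is reachable in this way from at most $(k+1)^j$ sites $i$. Multiplying the three bounds proves the lemma.
\end{proof}

For larger $s$, this estimate does not control the Taylor series of $e^{-s\Q}d$. We instead truncate the series after a conformal change of the time variable. Wild and Alhambra \cite{WA} used this device to simulate quantum dynamics forward in time, also at doubly exponential cost. Here it yields an approximate inverse of $P_s$, with the error measured in the Lipschitz seminorm.

\begin{lemma}\label{lem:rewind}
There is a constant $K_2$ such that for each $s\in[0,\tau]$, some real function $F$ satisfies
\[
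\|F\|\le K_2,\qquad P_sF(\x)=0,\qquad P_sF\ge d/2 .
\]
\end{lemma}

\begin{proof}
Let $h=1/(8\lambda(k+1)^2)$. By Lemma~\ref{lem:powers}, $\|e^{\zeta\Q}d\|\le2$ for complex $\zeta$ with $|\zeta|\le2h$. Writing $e^{\zeta\Q}=P_ve^{(\zeta-v)\Q}$ with $v\in[0,s]$ and using Lemma~\ref{lem:conc}, we obtain
\begin{equation}\label{eq:strip}
\|e^{\zeta\Q}d\|\le B:=2e^{k\lambda s}\qquad\text{whenever }\operatorname{dist}(\zeta,[0,s])\le2h .
\end{equation}
Define real functions $F_j$ by the expansion
\[
e^{h\log(1-w)\Q}d=\sum_{j\ge0}w^jF_j\qquad(|w|<1),
\]
with the principal logarithm. On $|w|=1/2$ we have $|\log(1-w)|\le\log2$. Cauchy's estimate, applied to each difference $F_j(\z)-F_j(\z')$, gives $\|F_j\|\le2^{j+1}$.

Now put $\sigma=e^{-s/h}$ and $\zeta(w)=s+h\log(1-w)$, so that $e^{\zeta(w)\Q}d=\sum_jw^jP_sF_j$. On the circle $|w|=1-\sigma/2$ we have $\sigma/2\le|1-w|\le2$, and hence
\[
-h\log2\le\operatorname{Re}\zeta(w)\le s+h\log2,\qquad|\operatorname{Im}\zeta(w)|\le h\pi/2 .
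\]
Since $(\log2)^2+\pi^2/4<4$, the bound \eqref{eq:strip} applies on this circle. A second use of Cauchy's estimate gives $\|P_sF_j\|\le B(1-\sigma/2)^{-j}$.

Because $\zeta(1-\sigma)=0$, we have $d=\sum_j(1-\sigma)^jP_sF_j$. Set
\[
G=\sum_{j<m}(1-\sigma)^jF_j,\qquad m=\Big\lceil\frac2\sigma\log\frac{4B}\sigma\Big\rceil\le e^{C\tau}.
\]
Then $\|G\|\le2^{m+1}$. Using $1-\sigma\le(1-\sigma/2)^2$, we also get
\[
\|P_sG-d\|\le B\sum_{j\ge m}(1-\sigma/2)^j\le\frac{2B}\sigma e^{-m\sigma/2}\le\frac12 .
\]
Let $F=G-P_sG(\x)$. The function $P_sF-d$ vanishes at $\x$ and has seminorm at most $1/2$. It is therefore at least $-d/2$ everywhere.
\end{proof}

\subsection{Separating the Laws at Different Times}

\begin{lemma}\label{lem:sep}
There is a constant $K_3$ such that for all $s\in[0,\tau]$, all $t\ge0$ and every prior,
\[
\sum_\y\sqrt{p_s(\y)p_t(\y)}\le e^{-n\rho(t)^2/K_3},\qquad
\sum_\y\Big(p_s(\y)\int_{4\tau}^\infty p_v(\y)\eta_0(v)\,dv\Big)^{1/2}\le e^{-n/K_3}.
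\]
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lem:rewind}. Let $\ell=e^{k\lambda\tau}K_2$, $0<\theta\le1/\ell$ and $0<\Delta\le1$. By Lemma~\ref{lem:conc},
\[
\sum_\y p_s(\y)e^{\theta F(\y)}\le e^{n\lambda s\theta^2\ell^2}.
\]
For $t\ge s+\Delta$, the same lemma and \eqref{eq:escape} give
\[
\sum_\y p_t(\y)e^{-\theta F(\y)}=P_{t-s}P_s(e^{-\theta F})(\x)
\le e^{n\lambda s\theta^2\ell^2}P_{t-s}(e^{-\theta d/2})(\x)
\le e^{n\lambda s\theta^2\ell^2-c_*\theta n\Delta}.
\]
This last bound also holds for any mixture $\tilde p$ of such laws $p_t$ with total mass at most one. By Cauchy--Schwarz,
\[
\sum_\y\sqrt{p_s(\y)\tilde p(\y)}\le\exp\big(n\lambda s\theta^2\ell^2-c_*\theta n\Delta/2\big).
\]
Choose $\theta=\min(1,c_*/(4\lambda))\,\ell^{-2}\Delta/(s+\Delta)$. Then $\lambda s\theta\ell^2\le c_*\Delta/4$, so
\[
\sum_\y\sqrt{p_s(\y)\tilde p(\y)}\le\exp\Big(-\frac{cn}{\ell^2}\,\frac{\Delta^2}{s+\Delta}\Big).
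\]
For $\Delta=1$ we have $\Delta^2/(s+\Delta)\ge1/(2\tau)$. This proves the second claim, and the first claim for $t\ge s+1$. For $s<t<s+1$, take $\Delta=t-s$ and use $(t-s)^2/t\ge(\sqrt t-\sqrt s)^2$. For $t<s$, exchange the two times, both of which lie in $[0,\tau]$. The case $t=s$ is trivial.
\end{proof}

\subsection{Regularity of the Likelihood}

The next lemma reduces a supremum over time to a grid. It also bounds the denominator of the likelihood ratio from below. Let $t_j=j^2/n$ for $j\ge1$.

\begin{lemma}\label{lem:time}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\y$ and $t\le t'$, we have $p_t(\y)\le e^{n\lambda(t'-t)}p_{t'}(\y)$.
\item[(b)] For all $\y$ and $t\in[t_j,t_{j+1}]$, we have $p_t(\y)\le e^{2\lambda}\max\{p_{t_j}(\y),p_{t_{j+1}}(\y)\}$.
\item[(c)] Let $\Y$ have law $p_s$ and let $u>0$. With probability at least $1-e^{-u}$,
\[
p_t(\Y)\ge p_s(\Y)\exp\big(-4n\lambda(\sqrt t-\sqrt s)^2-u\big)\qquad\text{for all }t\ge s .
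\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:unif}, $e^{n\lambda t}p_t(\y)$ is a power series in $t$ with nonnegative coefficients. It is therefore nondecreasing, which proves (a).

The logarithm of such a series is convex in $\log t$. Hence $g(v)=\log p_{e^v}(\y)$ satisfies $g''\ge-\lambda(j+1)^2$ on $[\log t_j,\log t_{j+1}]$. This interval has length at most $2/j$. On it, $g$ exceeds its larger endpoint value by at most $\lambda(j+1)^2(2/j)^2/8\le2\lambda$. This proves (b).

For $s=0$, part (c) follows from $p_t(\x)\ge e^{-n\lambda t}$. For $s>0$, realize $\Y$ as the state of the chain $\R$ after $N$ steps, where $N$ is Poisson with mean $m=n\lambda s$. Put $\bar N=\E[N\mid\Y]$. By Jensen's inequality, for $\theta\ge0$,
\[
\E e^{-\theta(\bar N-m)}\le\E e^{-\theta(N-m)}\le e^{m\theta^2/2}.
\]
So $\bar N\ge m-\sqrt{2mu}$ with probability at least $1-e^{-u}$. By \eqref{eq:unif},
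\[
p_t(\Y)/p_s(\Y)=e^{-n\lambda(t-s)}\,\E[(t/s)^N\mid\Y].
\]
Write $t=s(1+v)^2$ with $v\ge0$, and recall that $v-v^2/2\le\log(1+v)\le v$. On the event above, Jensen's inequality gives
\[
\log\frac{p_t(\Y)}{p_s(\Y)}\ge-m(2v+v^2)+2\bar N\log(1+v)\ge-2mv^2-2v\sqrt{2mu}\ge-4mv^2-u .
\]
Finally, $mv^2=n\lambda(\sqrt t-\sqrt s)^2$.
\end{proof}

Edits to the data are handled by the following estimate, which is uniform in time. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:edit}
For all $t>0$ and all $\x,\y,\z\in\mathscr A^n$,
\[
\Big|\log\frac{p_t(\y)}{p_t(\z)}-\big(d(\y)-d(\z)\big)\log\bar t\,\Big|\le C\,\dH(\y,\z).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{sec:ratio}

\begin{proof}
Since $|\rho(t)-\rho(v)|\le|\sqrt t-\sqrt v|$, we have
\begin{equation}\label{eq:rho}
\rho(v)^2\ge\rho(t)^2/2-(\sqrt t-\sqrt v)^2 .
\end{equation}

\emph{Step 1: unedited data.} Put
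\[
t_*=4\tau e^{n/(2K_3)},\qquad j_*=\lceil\sqrt{nt_*}\rceil,\qquad u=r+\log\big(9\sqrt{\tau K_3}\big).
\]
Consider the event on which the conclusion of Lemma~\ref{lem:time}(c) holds together with
\begin{align}
p_{t_j}(\Y)&\le p_s(\Y)\,e^{2u-n\rho(t_j)^2/K_3}\qquad(1\le j\le j_*),\label{eq:grid}\\
\int_{4\tau}^\infty p_t(\Y)\eta_0(t)\,dt&\le p_s(\Y)\,e^{2u-n/K_3}.\label{eq:far}
\end{align}
Apply Markov's inequality to the square roots of the likelihood ratios, and use Lemma~\ref{lem:sep}. Then \eqref{eq:far} fails with probability at most $e^{-u}$, and the $j$th inequality in \eqref{eq:grid} fails with probability at most $e^{-u-n\rho(t_j)^2/(2K_3)}$. Since $n\rho(t_j)^2=\min\{(j-\sqrt{ns})^2,n\}$,
\[
\sum_{j=1}^{j_*}e^{-n\rho(t_j)^2/(2K_3)}\le1+\sqrt{2\pi K_3}+j_*e^{-n/(2K_3)}\le7\sqrt{\tau K_3}.
\]
The last step uses $\sqrt n\,e^{-n/(4K_3)}\le\sqrt{K_3}$. The event therefore has probability at least $1-9\sqrt{\tau K_3}\,e^{-u}=1-e^{-r}$. We work on it from now on.

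Let $t\le t_*$. By Lemma~\ref{lem:time}(a) if $t\le t_1$, and by Lemma~\ref{lem:time}(b) otherwise, some $j\le j_*$ satisfies $|\sqrt t-\sqrt{t_j}|\le n^{-1/2}$ and $p_t(\Y)\le e^{2\lambda}p_{t_j}(\Y)$. By \eqref{eq:rho} and \eqref{eq:grid},
\[
p_t(\Y)\le p_s(\Y)\exp\big(2u+2\lambda+1-n\rho(t)^2/(2K_3)\big).
\]
For $t'\in J_s$, Lemma~\ref{lem:time}(c) gives $p_{t'}(\Y)\ge p_s(\Y)e^{-4\lambda br-u}$. Combining these bounds with \eqref{eq:far} proves \eqref{eq:A} and \eqref{eq:B} for $\y=\Y$, with some constant $K_4\ge2K_3$ in place of $K_1$.

\emph{Step 2: edits.} Let $\dH(\y,\Y)\le r$ and $t'\in J_s$. Put $t_\circ=\min(a,1)\,r/n$, so that $t_\circ\le\min(t',1)$. For $t\ge t_\circ$,
\[
|\log\bar t-\log\bar t'|\le\frac{2\,|\sqrt{\bar t}-\sqrt{\bar t'}|}{\sqrt{t_\circ}}
\le\frac{2\big(\rho(t)+\sqrt{br/n}\big)}{\sqrt{t_\circ}} .
\]
Apply Lemma~\ref{lem:edit} at times $t$ and $t'$, and subtract. Since $|d(\y)-d(\Y)|\le r$, this gives
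\[
\log\frac{p_t(\y)}{p_{t'}(\y)}-\log\frac{p_t(\Y)}{p_{t'}(\Y)}
\le Cr+C\rho(t)\sqrt{nr}\le CK_4r+\frac{n\rho(t)^2}{2K_4}.
\]
Together with Step 1, this proves \eqref{eq:B}, and proves \eqref{eq:A} for $t\ge t_\circ$, with the constant $CK_4$.

For $t<t_\circ$, Lemma~\ref{lem:time}(a) gives $p_t(\y)\le e^{\lambda r}p_{t_\circ}(\y)$, while \eqref{eq:rho} gives $n\rho(t_\circ)^2\ge n\rho(t)^2/2-r$. So \eqref{eq:A} extends to these $t$ once $K_1$ is a large enough multiple of $K_4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

No locality is used here. The logarithm in \eqref{eq:MS} comes from bounding $p_t(\y)$ by the probability of a whole Hamming sphere around $\x$. We avoid this loss by measuring distance from $\y$.

\begin{proof}
(i) Lemma~\ref{lem:comp} with $D=\dH(\cdot,\y)$ and $w=0$ gives
\[
p_t(\y)\le\big(1-q\gmin\phi(t)\big)^{n-r}\big(\gmax\phi(t)\big)^r\le(C\bar t)^re^{-cn\bar t}.
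\]
As in \cite[Lemma 1]{MS}, keeping only the $r!$ shortest paths in \eqref{eq:unif} gives
\begin{equation}\label{eq:lower}
p_{t'}(\y)\ge(\gmin t')^re^{-n\lambda t'}\ge(c\hat p)^r\qquad\text{for }t'\in[a\hat p,b\hat p].
\end{equation}
With $v=\bar t/\hat p$, the ratio $p_t(\y)/p_{t'}(\y)$ is thus at most $(Cve^{-cv})^r$. Hence there are $c_2>0$ and $c_1\ge1/c_2$ such that
\begin{equation}\label{eq:coarse}
p_t(\y)\le e^{-c_2n\bar t}\,p_{t'}(\y)\qquad\text{whenever }\bar t\ge c_1\hat p .
\end{equation}
Integrating against the prior proves (i).

(ii) Let $N=\sum_iN_i\ge r$ be the number of jumps of a history in \eqref{eq:path}. The logarithmic derivative in $t$ of the integrand is $N/t-\sum_i\Gamma_i$. It lies between $N/t-r/t_-$ and $N/t-r/t_+$.

This derivative is nonnegative for $t\le t_-$, and it is at least $\epsilon r/t_-$ for $t\le(1-\epsilon)t_-$. So $p_t(\y)\le e^{-\epsilon^2r}p_{t'}(\y)$ for $t\le(1-2\epsilon)t_-$ and $t'\in J_-$. This gives the bound on the lower tail.

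For the upper tail, let $t\ge(1+3\epsilon)t_+$ and $t'\in J_+$. Use part (i) with $a=1/(q\gmin)$ and $b=2a$, so that $J_+\subset[a\hat p,b\hat p]$. Take $c_3$ large enough that $c_1\hat p\le1$ and $\lambda c_1\sqrt{\hat p}\le1$. If $t\ge c_1\hat p$, then \eqref{eq:coarse} gives $p_t(\y)\le e^{-r}p_{t'}(\y)$. If $t<c_1\hat p$, we split \eqref{eq:path} according to $N$.

For histories with $N\le(1+\epsilon)r$, the logarithmic derivative is nonpositive beyond $(1+\epsilon)t_+$. Beyond $(1+2\epsilon)t_+$ it is at most $-\epsilon r/(2t_+)$. These histories therefore contribute at most $e^{-\epsilon^2r/2}p_{t'}(\y)$ to $p_t(\y)$.

For the other histories, put $\theta=\hat p^{-1/2}$ and $v=\lambda\theta t\le\lambda c_1\sqrt{\hat p}\le1$. Insert the factor $\theta^{N-(1+\epsilon)r}\ge1$, bound every rate by $\gmax$, and drop the exponential factors. The integral then factors over sites. A site with $x_i\ne y_i$ must jump, and a site with $x_i=y_i$ cannot jump exactly once. So the contribution is at most
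\[
\theta^{-(1+\epsilon)r}(e^v-1)^r(e^v-v)^{n-r}\le\theta^{-\epsilon r}(2\lambda t)^re^{nv^2}\le\big(C\hat p^{\,1+\epsilon/2}\big)^r,
\]
where we used $nv^2\le\lambda^2c_1^2r$. By \eqref{eq:lower} and $\hat p^{\,\epsilon/2}\le e^{-c_3/2}$, this is at most $e^{-r}p_{t'}(\y)$ when $c_3$ is large.

In all cases $p_t(\y)\le2e^{-\epsilon^2r/2}p_{t'}(\y)$. Integrating against the prior completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

We now need a single $F$ that works for every ancestor. For contexts of finite range, the exact inverse $e^{-s\Q}$ provides one. The counting below is the Markov analogue of Araki's argument for quantum spin chains \cite{Ara}.

\begin{proof}
In this proof, $\Q$ and $P_t$ refer to the pair of lineages, and
\[
d(\z,\z')=\sum_id_i(\z,\z'),\qquad d_i(\z,\z')=\mathbf 1\{z_i\ne z_i'\}.
\]
The pair is a $2k$-local model on $2n$ sites, started in the set $\{d=0\}$. Lemma~\ref{lem:comp} applies to $d$ with $\mu=2q\gmin$ and $\nu=2\gmax$, so \eqref{eq:escape} holds from each initial state. Lemmas~\ref{lem:conc} and~\ref{lem:time} hold with $2\lambda$ in place of $\lambda$. For the latter, note that averaging over $\pi$ preserves the form of \eqref{eq:unif}.

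Let $F=e^{-s\Q}d$. We claim that $\|F\|\le\exp(e^{C\tau})$. Let $\Q_m$ be the part of the generator acting at position $m$ in either lineage, so that $\osc(\Q_mf)\le4\lambda\osc f$. Fix $i$, and let $I_l$ be the set of positions within distance $lk$ of $i$, with $I_l=\emptyset$ for $l<0$. Define $f_{0,0}=d_i$, $f_{0,l}=0$ for $l\ne0$, and
\[
f_{j+1,l}=\sum_{m\in I_{l-1}}\Q_mf_{j,l}+\sum_{m\in I_{l-1}\setminus I_{l-2}}\Q_mf_{j,l-1}.
\]
By induction, $f_{j,l}$ depends only on positions in $I_l$, and $\Q^jd_i=\sum_{l\ge0}f_{j,l}$. For $l\ge0$, the two sums have at most $2kl$ and $2k$ terms respectively. Hence
\[
\osc f_{j+1,l}\le8k\lambda\,\big(l\osc f_{j,l}+\osc f_{j,l-1}\big).
\]
Thus $\osc f_{j,l}\le(8k\lambda)^jS(j,l)$, where the $S(j,l)$ are the Stirling numbers of the second kind. These satisfy $\sum_jS(j,l)v^j/j!=(e^v-1)^l/l!$. A given position lies in $I_l$ for at most $2kl+1\le(2k+1)^l$ values of $i$. Therefore
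\[
\|F\|\le\sum_{l\ge0}\frac{(2k+1)^l(e^{8k\lambda s}-1)^l}{l!}\le\exp\big((2k+1)e^{8k\lambda\tau}\big),
\]
which proves the claim.

Since $P_sF=d$, the function $F$ has the three properties in Lemma~\ref{lem:rewind} for every initial state at once. The two exponential moment bounds in the proof of Lemma~\ref{lem:sep} can therefore be averaged over $\pi$. So that lemma holds for the laws \eqref{eq:pair}. Step 1 of Section~\ref{sec:ratio} uses only Lemmas~\ref{lem:sep} and~\ref{lem:time}, and it now gives \eqref{eq:A} and \eqref{eq:B} at the data $(\Y,\Y')$. The argument of Section~\ref{sec:proof} then applies unchanged.
\end{proof}

\section*{Data Availability}
This work uses no data.

\appendix
\section{Proof of Lemma~\ref{lem:edit}}\label{app}

Changing the history of site $i$ changes the rate of every jump at the sites that depend on $i$. We first show that the expected number of such jumps is bounded, whatever the endpoints are.

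\begin{proof}
It suffices to treat $\y=\z^{i,\alpha}$, since the general case follows by changing one site at a time. Suppose first that $t\le1$, and use \eqref{eq:path}. Let $\mathcal D_i=\{j:i\in\mathcal C_j\}$ and $M_i=\sum_{j\in\mathcal D_i}N_j$. The integrand is the product of a function that does not involve $\omega_i$ and
\[
V_i=t^{N_i}\prod_{j\in\mathcal D_i\cup\{i\}}e^{-t\Gamma_j}\Pi_j .
\]
Since $|\mathcal D_i|\le k$,
\[
e^{-(k+1)\lambda}\,t^{N_i}\gmin^{N_i+M_i}\le V_i\le t^{N_i}\gmax^{N_i+M_i}.
\]
For a letter $\beta$ and $\theta\ge1$, put $\chi(\beta)=\mathbf 1\{\beta\ne x_i\}$ and
\[
Z_i(\beta,\theta)=\int_{\omega_i(1)=\beta}\theta^{N_i}V_i\,d\omega_i .
\]
Every history ending at $\beta$ has at least $\chi(\beta)$ jumps, and those with exactly $\chi(\beta)$ jumps have measure one. With $c_0=e^{-(k+1)\lambda}\min(\gmin,1)$, we obtain
\begin{equation}\label{eq:Z}
c_0\,\gmin^{M_i}\,t^{\chi(\beta)}\le Z_i(\beta,\theta)\le\gmax^{M_i}\sum_{l\ge\chi(\beta)}\frac{(\lambda\theta t)^l}{l!}\le e^{\lambda\theta}\,\gmax^{M_i}\,t^{\chi(\beta)}.
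\end{equation}

Let $\E$ denote expectation for the chain conditioned to end at $\z$. The conditioning event has positive probability, so each $\E N_j$ is finite. Given the histories of the other sites, the mean of $\theta^{N_i}$ is $Z_i(z_i,\theta)/Z_i(z_i,1)$. By Jensen's inequality and \eqref{eq:Z},
\[
(\log\theta)\,\E N_i\le\lambda\theta-\log c_0+(\log\gamma_*)\,\E M_i\le\lambda\theta-\log c_0+k(\log\gamma_*)\max_j\E N_j .
\]
This holds for every $i$. Taking $\theta=e\gamma_*^k$ gives $\max_j\E N_j\le\lambda\theta-\log c_0$, and hence $\E M_i\le C$.

Now integrate out $\omega_i$ in \eqref{eq:path}. By \eqref{eq:Z} and Jensen's inequality again,
\[
\frac{p_t(\y)}{p_t(\z)}=\E\,\frac{Z_i(\alpha,1)}{Z_i(z_i,1)}
\ge c_0e^{-\lambda}\,\gamma_*^{-\E M_i}\,t^{\chi(\alpha)-\chi(z_i)}\ge c\,t^{\,d(\y)-d(\z)}.
\]
Exchanging $\y$ and $\z$ gives the matching upper bound. This proves the lemma for $t\le1$.

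At $t=1$ the result says that $c\le p_1(\y\mid\x')/p_1(\z\mid\x')\le C$ for every initial sequence $\x'$. For $t>1$, multiply by $p_{t-1}(\x'\mid\x)\,p_1(\z\mid\x')$ and sum over $\x'$. This gives $c\le p_t(\y)/p_t(\z)\le C$, as required.
\end{proof}

\end{document}
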